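# How much do Parrilo's cones improve the theta bound on the chromatic number?

Claude

*Autonomous unpublished manuscript*

**Abstract** Dukanovic and Rendl used Parrilo's cones $\mathcal K_0\subseteq\mathcal K_1\subseteq\cdots$ to define lower bounds $\Theta^{\mathcal K_r}$ on the fractional chromatic number, and observed large gains of $\mathcal K_1$ over $\mathcal K_0$ on binary Hamming graphs $H(b,d)$. We ask how large the gain of a fixed cone can be. Every graph satisfies $\Theta^{\mathcal K_1}\le\frac32(\Theta^{\mathcal K_0})^{3/2}$, and the exponent is best possible. The next cone obeys no such restriction. If $d$ is even and $d/b$ is a fixed number slightly above $1/2$, then $\Theta^{\mathcal K_1}(H(b,d))$ stays bounded while $\Theta^{\mathcal K_2}(H(b,d))$ grows exponentially in $b$. For $d\ge0.999b$, however, every fixed level stays bounded, although the fractional chromatic number can be exponential.

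**Keywords** Copositive programming · Parrilo hierarchy · Fractional chromatic number · Hamming graphs · Sums of squares

**Mathematics Subject Classification (2020)** 90C22 · 90C27 · 05C15

## 1 Introduction

The Lovász theta number [16] can be strengthened by replacing the semidefinite cone with one of Parrilo's inner approximations $\mathcal K_r$ of the copositive cone [18]. De Klerk and Pasechnik [7] obtained in this way upper bounds $\vartheta^{(r)}(G)$ on the stability number $\alpha(G)$. Dukanovic and Rendl [8] introduced a refinement $\vartheta^{\mathcal K_r}(G)\le\vartheta^{(r)}(G)$, together with lower bounds $\Theta^{\mathcal K_r}(G)$ on the fractional chromatic number $\chi_f(G)$. For $r=0$ these are the numbers of Schrijver [20] and Szegedy [23]. The experiments in [8] concern the Hamming graphs $H(b,d)$, in which two strings of $b$ bits are adjacent if they differ in exactly $d$ positions. On $H(17,10)$, for instance, passing from $\mathcal K_0$ to $\mathcal K_1$ raises the bound from $12.63$ to at least $20.5$.

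Later theory has concentrated on exactness. Laurent and Vargas [15] study exactness at the first two levels, and Baek and Vargas [2] have recently proved the conjecture of [7] that level $\alpha(G)-1$ is always exact. Here we compare the levels with one another. If the Szegedy number is small, how large can $\Theta^{\mathcal K_r}$ be? Do the gains observed in [8] persist as $b$ grows?

Hamming graphs with even $d>b/2$ are a natural test. For a fixed ratio $d/b<1$ their Szegedy number is bounded, while $\chi_f$ is exponential in $b$ by the Frankl–Rödl theorem [9]. They give integrality gaps for strengthened theta numbers [6], for the semidefinite Lovász–Schrijver hierarchy [10], and for the first few semidefinite Sherali–Adams levels [4]. On the other hand, Kauers, O'Donnell, Tan and Zhou [13] showed that for $d=(1-\gamma)b$ with fixed $0<\gamma\le1/4$, sums of squares of degree $4\lceil1/(4\gamma)\rceil$ in Boolean variables certify $\alpha=o(2^b)$. The Boolean (Lasserre) hierarchy dominates $\vartheta^{(r)}$ [11]. So its integrality gaps, such as those in [24], carry over to $\vartheta^{(r)}$, but its certificates need not.

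We prove three results. In Sect. 4 we show that every graph with Szegedy number $t$ satisfies
$$\Theta^{\mathcal K_1}(G)\le\tfrac34\,t\,(1+\sqrt t),$$
and that the exponent $3/2$ is sharp. The companion inequality for the stability number extends to all graphs, for Schrijver's number, the $O(n^{1/3})$ bound of Konyagin and Kashin [12,14] on the theta number of graphs with $\alpha=2$. On Hamming graphs with even $d$ and fixed $d/b>1/2$ the gain of $\mathcal K_1$ is only $O(1/b)$.

In Sect. 5 we show that, for an absolute constant $\varepsilon>0$ and all large $b$,
$$\Theta^{\mathcal K_2}(H(b,d))\ge e^{\varepsilon b}\qquad\text{if $d$ is even and }|d/b-\tfrac12|\le\varepsilon .$$
Hence no function of $\Theta^{\mathcal K_1}$ bounds $\Theta^{\mathcal K_2}$.

In Sect. 6 we show that for every $r$ there is a constant $C_r$ such that
$$\Theta^{\mathcal K_r}(H(b,d))\le C_r\qquad\text{if }0.999b\le d\le b .$$
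The range of $d$ does not depend on $r$. Thus there is a single family of vertex transitive graphs on which Boolean sums of squares of fixed degree certify $\alpha=o(n)$ and no fixed Parrilo cone does.

## 2 Notation

Let $G(V,E)$ be a simple graph on $n$ vertices. We write $e$ for the all-ones vector, $J=ee^T$, and $\langle X,Y\rangle=\operatorname{tr}XY$. The mean of a function $f$ on $V$ is $\langle f\rangle$. Products of functions and of tensors are pointwise. For a tuple $w\in V^j$ put $f^w=f(w_1)\cdots f(w_j)$, and let $f^{\otimes j}$ be the tensor $w\mapsto f^w$. The set of entries of $w$ is $\{w\}$, and $w$ is *stable* if this set is. Vertices under an expectation $\mathbb E$ are independent and uniform.

For $\mathcal K=\mathcal K_r$, with dual cone $\mathcal K^*$, the bounds of [8] are
$$\vartheta^{\mathcal K}(G)=\max\{\langle X,J\rangle:\operatorname{tr}X=1,\ X_{uv}=0\ (uv\in E),\ X\in\mathcal K^*\},\tag{1}$$
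$$\Theta^{\mathcal K}(G)=\min\{t:X_{uu}=t\ (u\in V),\ X_{uv}=0\ (uv\in E),\ X\succeq J,\ X\in\mathcal K^*\}.\tag{2}$$
We use two facts from [8, Remark 7 and Theorem 18]. First,
$$\Theta^{\mathcal K}(G)=\sup\{\langle R,J\rangle:\operatorname{tr}Z=1,\ Z_{uv}=0\ (u\ne v,\ uv\notin E),\ R\succeq0,\ Z-R\in\mathcal K\}.\tag{3}$$
Second, vertex transitive graphs satisfy
$$\vartheta^{\mathcal K}(G)\,\Theta^{\mathcal K}(G)=n.\tag{4}$$

The Hamming graph $H(b,d)$ is vertex transitive. We take $V=\{\pm1\}^b$ and put $s(u,v)=u^Tv/b$, so edges are the pairs with $s(u,v)=\rho:=1-2d/b$. The characters of the cube are $\chi_S(u)=\prod_{i\in S}u_i$ for $S\subseteq[b]=\{1,\dots,b\}$.

## 3 The cones $\mathcal K_r$ and admissible tensors

A matrix $M$ lies in $\mathcal K_r$ if the form $(\sum_ux_u)^r\,x^TMx$ becomes a sum of squares under the substitution $x_u\mapsto x_u^2$. Equivalently [19], this form is a sum of terms $x^wq(x)^2$, where $q$ is a form of some degree $m$ and $w\in V^{r+2-2m}$. The cone $\mathcal K_0^*$ consists of the nonnegative positive semidefinite matrices.

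**Definition 1** A symmetric tensor $T:V^k\to\mathbb R$ is *positive* if all its *slices*
$$T_w=\big(T(u,v,w)\big)_{u,v\in V^m},\qquad 0\le 2m\le k,\quad w\in V^{k-2m},$$
are positive semidefinite. For $m=0$ this means $T\ge0$. A positive tensor is *admissible* if it vanishes on the tuples that are not stable. The *marginal* of $T$ is the matrix $X_{uv}=\sum_{w\in V^{k-2}}T(u,v,w)$.

A symmetric tensor defines a linear functional $L$ on forms of degree $k$ by $L(x^u)=T(u)$. Positivity says that $L(x^wq^2)\ge0$.

**Lemma 2** *The matrices in $\mathcal K_r^*$ that vanish on $E$ are the marginals of the admissible tensors of order $r+2$. If $G$ is vertex transitive, then*
$$\Theta^{\mathcal K_r}(G)=\min_T\frac{\mathbb E\,T(u,u,w)}{\mathbb E\,T(u,v,w)},\tag{5}$$
*where $u,v\in V$, $w\in V^r$, and $T\neq0$ is admissible.*

*Proof* The cone generated by the forms $x^wq^2$ is closed, because the cone of sums of squares is. Moreover $L\big((\sum x_u)^rx^TMx\big)=\langle M,X\rangle$. So $\mathcal K_r$ is dual to the cone of marginals of positive tensors. The entries of a positive tensor are nonnegative and bounded by the corresponding entries of its marginal. Hence the cone of marginals is closed and equals $\mathcal K_r^*$. For the same reason a marginal vanishes on $E$ exactly when the tensor is admissible. Now (5) follows from (1) and (4). □

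## 4 The gain of the cone $\mathcal K_1$

Let $X\in\mathcal K_0^*$ vanish on $E$, and let $a\in\mathbb R_+^V$. Then
$$T(u,v,w)=a_ua_va_w\,X_{uv}X_{uw}X_{vw}\tag{6}$$
is admissible, since each slice $T_w$, $w\in V$, is a nonnegative multiple of a diagonal scaling of $X$. As in the case $\alpha=2$ [12,14], the estimates come down to comparing the traces of a square and a cube.

**Lemma 3** *Let $Y\succeq0$ have largest eigenvalue $\lambda>0$. If $\operatorname{tr}Y\le t\lambda$ and $\operatorname{tr}Y^3\le c\operatorname{tr}Y^2$, then $\lambda\le\frac c2(1+\sqrt t)$.*

*Proof* We have
$$\lambda(2\lambda-c)^2\le\operatorname{tr}Y(2Y-cI)^2=4\operatorname{tr}Y^3-4c\operatorname{tr}Y^2+c^2\operatorname{tr}Y\le c^2t\lambda.\qquad\square$$

**Theorem 4** *Let $G$ be any graph and $t=\Theta^{\mathcal K_0}(G)$. Then*

(a) $\vartheta^{\mathcal K_0}(G)\le\frac12\,\vartheta^{\mathcal K_1}(G)\Big(1+\sqrt{n/\vartheta^{\mathcal K_0}(G)}\Big)$,

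(b) $\Theta^{\mathcal K_1}(G)\le\frac34\,t\,(1+\sqrt t)$.

*If $G$ is vertex transitive, $\frac34$ can be replaced by $\frac12$.*

*Proof* (a) Let $X$ be optimal in (1) for $\mathcal K_0$. Scale its nonzero rows and columns to obtain a matrix $Y$ with diagonal entries in $\{0,1\}$. The unit vector $(\sqrt{X_{uu}})_u$ shows that the largest eigenvalue $\lambda$ of $Y$ is at least $\vartheta^{\mathcal K_0}$. So $\operatorname{tr}Y\le(n/\vartheta^{\mathcal K_0})\lambda$. The marginal of the tensor (6) built from $Y$ and $a=e$ has trace $\operatorname{tr}Y^2$ and entry sum $\operatorname{tr}Y^3$. Hence $\operatorname{tr}Y^3\le\vartheta^{\mathcal K_1}\operatorname{tr}Y^2$, and Lemma 3 gives (a). Together with (4) this also proves the last assertion.

(b) Let $X$ be optimal in (2) for $\mathcal K_0$. Let $(Z,R)$ be feasible in (3) for $\mathcal K_1$, with $\langle R,J\rangle>0$. Put $y=Re/\sqrt{e^TRe}$. Then $e^Ty=\sqrt{\langle R,J\rangle}$ and $R\succeq yy^T$. So $Z-yy^T\in\mathcal K_1$, and in particular $Z_{uu}\ge y_u^2$.

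On $U=\{u:y_u>0\}$ define $a_u=y_u/Z_{uu}$ and $\pi_u=a_uy_u$. Consider the tensor supported on $U^3$ and given by
$$T(u,v,w)=\frac{a_ua_va_w\,X_{uv}X_{uw}X_{vw}}{1/y_u+1/y_v+1/y_w}.$$
It is the integral over $\tau>0$ of the tensors (6) with weights $a_ue^{-\tau/y_u}$, so it is admissible. Its marginal $X'$ therefore satisfies $y^TX'y\le\langle Z,X'\rangle=\sum_uZ_{uu}X'_{uu}$.

Let $Y=(\sqrt{\pi_u\pi_v}\,X_{uv})_{u,v\in U}$. Symmetrizing in $u,v,w$ gives
$$y^TX'y=\sum_{u,v,w}\pi_u\pi_v\pi_wX_{uv}X_{uw}X_{vw}\,\frac{1/y_w}{1/y_u+1/y_v+1/y_w}=\tfrac13\operatorname{tr}Y^3 .$$
Since $\frac{y_u}{y_u+2y_w}+\frac{y_w}{y_w+2y_u}\le1$, we also have
$$\sum_uZ_{uu}X'_{uu}=t\sum_{u,w}\pi_u\pi_wX_{uw}^2\,\frac{y_u}{y_u+2y_w}\le\tfrac t2\operatorname{tr}Y^2 .$$
Let $p=\sum_U\pi_u$. Then $\operatorname{tr}Y=tp$, and $X\succeq J$ shows that $Y$ has an eigenvalue at least $p$. Lemma 3 with $c=3t/2$ yields $p\le\frac34t(1+\sqrt t)$. Finally, by the Cauchy–Schwarz inequality,
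$$\langle R,J\rangle\le\Big(\sum_Uy_u\Big)^2\le p\sum_UZ_{uu}\le p.\qquad\square$$

**Corollary 5** *The exponent $3/2$ in Theorem 4(b) is best possible. The ratios $\Theta^{\mathcal K_1}/\Theta^{\mathcal K_0}$ and $\vartheta^{\mathcal K_0}/\vartheta^{\mathcal K_1}$ are $O(n^{1/3})$, and this order is attained for infinitely many $n$.*

*Proof* The first ratio is at most $\min\{n/t,\frac32\sqrt t\}$, and the second is at most $\min\{\vartheta^{\mathcal K_0},\sqrt{n/\vartheta^{\mathcal K_0}}\}$.

Alon [1] constructs, for infinitely many $n$, triangle-free Cayley graphs of degree $\Omega(n^{2/3})$ whose adjacency matrix $A$ has least eigenvalue $-\lambda$ with $\lambda=O(n^{1/3})$. Let $G$ be the complement of such a graph. The matrix $(I+A/\lambda)/n$ shows that $\vartheta^{\mathcal K_0}(G)=\Omega(n^{1/3})$. Since $\alpha(G)=2$, we have $\vartheta^{\mathcal K_1}(G)=\vartheta^{(1)}(G)=2$ by [7]. So (4) gives $\Theta^{\mathcal K_0}(G)=O(n^{2/3})$ and $\Theta^{\mathcal K_1}(G)=n/2$. □

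On Hamming graphs the same tensor gives more.

**Proposition 6** *Let $d$ be even, $b/2<d\le b$, and $t=\Theta^{\mathcal K_0}(H(b,d))$. Then*
$$t\le\Big(\frac{2d}{2d-b}\Big)^2\qquad\text{and}\qquad\Theta^{\mathcal K_1}(H(b,d))\le t+\frac{t^3}b .$$

*Proof* The matrix with entries $(1+s(u,v)/|\rho|)^2$ is feasible in (2) for $\mathcal K_0$, which gives the first inequality.

After averaging over the symmetries of the cube, an optimal matrix has the form $X_{uv}=\sum_S\mu_{|S|}\chi_S(u)\chi_S(v)$, with $\mu_j\ge0$, $\mu_0\ge1$ and $\sum_j\binom bj\mu_j=t$. The function $\mu_b(1-\chi_{[b]}(u)\chi_{[b]}(v))$ is nonnegative and vanishes at even distances. Adding it to $X$, we may assume $\mu_b=0$. Then $\mu_j\le t/b$ for all $j>0$. For the tensor (6) with $a=e$ the ratio in (5) is
$$t\,\frac{\sum_j\binom bj\mu_j^2}{\sum_j\binom bj\mu_j^3}\le t\,\frac{\mu_0^2+t^2/b}{\mu_0^3}\le t+\frac{t^3}b.\qquad\square$$

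## 5 Cone $\mathcal K_2$ on Hamming graphs with distance near $b/2$

For $r=2$ the numerator in (5) is $L(\langle x^2\rangle\langle x\rangle^2)$. There are no equations $x_u^2=x_u$, so every error term must be bounded by this one quantity. Our first lemma serves that purpose. Let $N_\tau$ be the noise operator, $N_\tau\chi_S=\tau^{|S|}\chi_S$. We use the fact that
$$\langle F^2\rangle^2-\big\langle(N_{1/\sqrt3}F)^4\big\rangle\quad\text{is a sum of squares in the values of }F,\tag{7}$$
which is due to [3,17]; see [13, Theorem 3.4].

**Lemma 7** *Let $Q=\langle x\,N_{1/3}x\rangle$. Every positive tensor of order four on $\{\pm1\}^b$ satisfies $L(Q^2)\le L(\langle x^2\rangle\langle x\rangle^2)$.*

*Proof* Put $g=N_{1/3}x$. The functional $L$ is nonnegative on
$$\langle x\rangle\langle xg^2\rangle-Q^2=\tfrac12\,\mathbb E\,x_ux_v(g_u-g_v)^2$$
and on $\big\langle(\langle x\rangle x-g^2)^2\big\rangle$. Hence $2L(Q^2)\le L(\langle x^2\rangle\langle x\rangle^2)+L(\langle g^4\rangle)$. By (7) with $F=N_{1/\sqrt3}x$, the last term is at most $L(Q^2)$. □

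We also need a uniform version of the saddle point method. For $z=(z_1,z_2)\in\mathbb C^2$ write $z^*=(-\bar z_2,-\bar z_1)$. Call a function $\psi$ *self-conjugate* if $\psi(z^*)=\overline{\psi(z)}$.

**Lemma 8** *Let $\psi_0$ be holomorphic on a ball $D\subset\mathbb C^2$ about $0$, with $\psi_0(0)=0$, $\nabla\psi_0(0)=0$, and $\operatorname{Re}\psi_0(z)\le-|z|^2/4$ for real $z\in D$. There are a square $B=[-\tau,\tau]^2\subset D$ and positive constants $\delta_0,b_0,c_1,c_2$ with the following property. If $\psi$ is holomorphic and self-conjugate on $D$, $\delta:=\sup_D|\psi-\psi_0|\le\delta_0$, and $b\ge b_0$, then*
$$\operatorname{Re}\int_Be^{b\psi(z)}\,dz\ge c_1b^{-1}e^{-c_2\delta b}.$$

*Proof* The Hessian satisfies $-\operatorname{Re}\psi_0''(0)\succeq I/2$, so it is invertible. Choose $\tau$ small and then $\delta_0$ small. By Cauchy's estimates, on the ball $|z|\le3\tau$ the matrix $\psi''$ is as close to $\psi_0''(0)$ as we wish. In particular $-\operatorname{Re}\psi''\succeq I/4$ there. By the contraction principle $\psi$ has exactly one critical point $\zeta$ in this ball, and $|\zeta|=O(\delta)$. Uniqueness gives $\zeta^*=\zeta$. So $\psi(\zeta)$ is real, and it is $O(\delta)$.

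By Stokes' theorem we may move $B$ to $B+i\operatorname{Im}\zeta$. The side pieces lie within $O(\delta)$ of $\partial B$, so on them $\operatorname{Re}\psi\le\psi(\zeta)-\tau^2/8$. On the shifted square, $\operatorname{Re}\psi(\zeta+y)\le\psi(\zeta)-|y|^2/8$ with $y$ real. Rescaling $y$ by $\sqrt b$ and using dominated convergence, we obtain, uniformly in $\psi$,
$$\int_Be^{b\psi}\,dz=\frac{2\pi}b\,e^{b\psi(\zeta)}\big(\lambda_1^{-1/2}\lambda_2^{-1/2}+o(1)\big).$$
Here $\lambda_1,\lambda_2$ are the eigenvalues of $-\psi''(\zeta)$ and the roots are principal. These eigenvalues are bounded and have real part at least $1/4$. So the real part of $\lambda_1^{-1/2}\lambda_2^{-1/2}$ is bounded below by a positive constant. □

**Theorem 9** *There is an $\varepsilon>0$ such that $\Theta^{\mathcal K_2}(H(b,d))\ge e^{\varepsilon b}$ whenever $b\ge1/\varepsilon$, $d$ is even, and $|d/b-\frac12|\le\varepsilon$.*

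*Proof* Otherwise there is a sequence of pairs $(b,d)$, with $d$ even, along which $b\to\infty$, $\rho\to0$ and $\Theta^{\mathcal K_2}=e^{o(b)}$. We exhibit an integral that vanishes by admissibility and yet has positive real part.

*Step 1: normalization.* Take an optimal tensor in (5). Write $\langle x\rangle=l_0+l_1$ according to the two parity classes of the cube. The binary form $8l_0^4+8l_1^4-(l_0+l_1)^4$ is nonnegative, hence a sum of squares. So restricting the tensor to a suitable parity class loses at most a factor $16$ in (5). We obtain an admissible $T$ supported on one parity class, with
$$L(\langle x\rangle^4)=1,\qquad 1\le t:=L(\langle x^2\rangle\langle x\rangle^2)=e^{o(b)}.$$

Let $1_\sigma(u,v)$ be the indicator of $s(u,v)=\sigma$, and let $p_\sigma=\mathbb E\,x_ux_v1_\sigma(u,v)$. These $b+1$ forms sum to $\langle x\rangle^2$. Since $L((x_u-x_v)^2\langle x\rangle^2)\ge0$, Hoeffding's inequality gives
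$$\sum_{|\sigma|>\sigma_0}L(p_\sigma\langle x\rangle^2)\le2te^{-\sigma_0^2b/2}.$$
The right side is $1/2$ for some $\sigma_0=o(1)$. So we can fix $\sigma=o(1)$ with $L(p_\sigma\langle x\rangle^2)\ge1/(2b+2)$. By the Cauchy–Schwarz inequality,
$$L(p_\sigma^2)\ge(2b+2)^{-2}.\tag{8}$$

*Step 2: a positive expansion.* For $K:\{\pm1\}^4\to\mathbb C$ define
$$\Phi(K)=\mathbb E\Big[T(u_1,u_2,u_3,u_4)\,1_\sigma(u_1,u_2)\,1_\sigma(u_3,u_4)\prod_{i=1}^bK(u_{1i},u_{2i},u_{3i},u_{4i})\Big].$$
Let $v(\xi,\xi')=(\xi,\xi',\xi\xi')^T$. For a complex $3\times3$ matrix $C$ put $K_C(\xi)=1+v(\xi_1,\xi_2)^TC\,v(\xi_3,\xi_4)$. Expanding the product gives
$$\Phi(K_C)=\sum_{j=0}^b\operatorname{tr}(A_jC^{\otimes j}),\qquad A_j=\sum_{S\subseteq[b],\,|S|=j}L(q_Sq_S^T)\succeq0,\tag{9}$$
where $q_S=\mathbb E\big[x_{u_1}x_{u_2}1_\sigma(u_1,u_2)\bigotimes_{i\in S}v(u_{1i},u_{2i})\big]$ is a vector of quadratic forms. Note that $A_0=L(p_\sigma^2)$.

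For $C=\operatorname{diag}(\frac13,\frac13,\frac19)$ we have $K_C=(1+\xi_1\xi_3/3)(1+\xi_2\xi_4/3)\ge0$. Dropping the two indicators then increases $\Phi(K_C)$ to $L(Q^2)$. So Lemma 7 gives
$$\sum_j9^{-j}\operatorname{tr}A_j\le t.\tag{10}$$

*Step 3: the vanishing integral.* For a small parameter $a$ let
$$K^z(\xi)=K_{aI}(\xi)\exp(iz_1\xi_1\xi_4+iz_2\xi_2\xi_3).$$
On the support of $T$ the distance between $u_1$ and $u_4$ is even and differs from $d$. Thus $u_1^Tu_4-\rho b$ is a nonzero multiple of $4$, and integration in $z_1$ shows that
$$\int_{[-\pi/4,\pi/4]^2}e^{-i\rho b(z_1+z_2)}\,\Phi(K^z)\,dz=0.\tag{11}$$

We bring $K^z$ into the form $K_C$. Choose $\beta_1,\beta_2$ so that the Fourier coefficients of $K^z\exp(\beta_1\xi_1\xi_2+\beta_2\xi_3\xi_4)$ at $\xi_1\xi_2$ and at $\xi_3\xi_4$ vanish. At $(a,z,\beta)=0$ the Jacobian of these two equations in $\beta$ is the identity. So they have a unique small solution, holomorphic in $(a,z)$ near $0$. The resulting function is invariant under $\xi\mapsto-\xi$, hence equals $\mu K_C$ for a holomorphic scalar $\mu$ and a holomorphic matrix $C$. Because of the indicators in $\Phi$,
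$$\Phi(K^z)=e^{-\sigma b(\beta_1+\beta_2)}\mu^b\,\Phi(K_C).\tag{12}$$

At $z=0$ we have $\beta=0$, $\mu=1$ and $C=aI$. Also $\nabla_z\mu=0$ there, since $K_{aI}$ is orthogonal to $\xi_1\xi_2$, $\xi_3\xi_4$, $\xi_1\xi_4$ and $\xi_2\xi_3$. At $a=0$ we have $\beta=0$ and $\mu=\cos z_1\cos z_2$. Therefore
$$\log\mu=\log\cos z_1+\log\cos z_2+O(|a||z|^2).$$
We can thus fix first $z_0\in(0,\pi/4)$ and then $a>0$, independently of $b$, such that $\cos z_0+3a<1$ and
$$|\mu(z)|\le e^{-|z|^2/4},\qquad\|C(z)\|\le\tfrac1{10}\qquad\text{on }B_0=[-z_0,z_0]^2.\tag{13}$$

Exchanging $(\xi_1,\xi_2)$ with $(\xi_3,\xi_4)$ and conjugating turns $K^z$ into $K^{z^*}$. By uniqueness, $\mu$ and $\beta_1+\beta_2$ are self-conjugate, and $C(z^*)$ is the conjugate transpose of $C(z)$.

*Step 4: the main term.* Choose a basis $W_1,\dots,W_9$ of the Hermitian $3\times3$ matrices with $W_l\succ0$ and $\sum_lW_l=aI$. Any positive definite basis can be brought to this form by a congruence. Write $C(z)=\sum_lg_l(z)W_l$. The $g_l$ are holomorphic and self-conjugate, with $g_l(0)=1$. Take a ball $D$ of radius less than $z_0$ on which $\beta$, $\log\mu$ and all $\log g_l$ are holomorphic and bounded. Let $B$ be the square given by Lemma 8 for $\psi_0=\log\mu$.

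By (9) and (12), on $B$ the integrand of (11) is the sum, over $j$ and $l_1,\dots,l_j$, of the terms
$$\operatorname{tr}\big(A_j(W_{l_1}\otimes\cdots\otimes W_{l_j})\big)\,e^{b\psi},$$
where
$$\psi=\log\mu-\sigma(\beta_1+\beta_2)-i\rho(z_1+z_2)+\frac1b\sum_{h=1}^j\log g_{l_h}.$$
The traces are nonnegative. Each $\psi$ is self-conjugate, with $\sup_D|\psi-\psi_0|=O(|\sigma|+|\rho|+j/b)$. By Lemma 8 there is a constant $\kappa>0$ such that, for large $b$, every term with $j\le\kappa b$ has an integral over $B$ with nonnegative real part. By Lemma 8 and (8), the term $j=0$ alone contributes at least $e^{-o(b)}$.

*Step 5: the errors.* By (10) and (13), the terms with $j>\kappa b$ sum to at most $t(9/10)^{\kappa b}e^{o(b)}$ in absolute value on $B$. For the same reason the whole integrand is at most $te^{-\tau^2b/4+o(b)}$ in absolute value on $B_0\setminus B$.

Outside $B_0$ we may assume $z_0\le|z_1|\le\pi/4$, the case of $z_2$ being symmetric. The kernel $e^{iz_1\xi_1\xi_4}$ acts on $L^2(\{\pm1\})$ with eigenvalues $\cos z_1$ and $i\sin z_1$, and $|K_{aI}-1|\le3a$. So for fixed $u_2,u_3$ the product in the definition of $\Phi(K^z)$ is the kernel, in $(u_1,u_4)$, of an operator of norm at most $(\cos z_0+3a)^b$. The indicators multiply this operator by diagonal projections. The kernel $T(\cdot,u_2,u_3,\cdot)$ is positive semidefinite. Hence
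$$|\Phi(K^z)|\le(\cos z_0+3a)^b\,\mathbb E\,T(u,u_2,u_3,u)=t(\cos z_0+3a)^b.$$
All three errors are $e^{-\Omega(b)}$. Together with Step 4 this contradicts (11). □

Taking $d/b\to\frac12+\frac\varepsilon2$ in Proposition 6 and Theorem 9 gives the following separation.

**Corollary 10** *There are a constant $c>0$ and an infinite family of Hamming graphs on which $\Theta^{\mathcal K_1}$ is bounded and $\Theta^{\mathcal K_2}\ge n^c$.*

## 6 The cones $\mathcal K_r$ on Hamming graphs with distance near $b$

The analogue of (6) in higher order is a product over all pairs of entries. Its slices need not be positive semidefinite. We repair it by multiplying with a sum of tensors $f^{\otimes k}$, in the spirit of the stabilization of Hermitian forms [5]. The functions $f$ form a tree, in which the children of $f$ pay for the negative part created by $f$. A branch stops when $f$ becomes too concentrated, and its remaining deficit is paid by genuine stable sets.

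Fix $r$ and put $k=r+2$. Choose an even $\ell\ge2$ and numbers $\eta>0$ and $0<\gamma<1/3$ such that
$$\Lambda:=\tfrac43\,2^{-(2\ell+1)\eta}(1-\gamma)^{2\ell+2}>1,\qquad\operatorname{ent}(\gamma)<\eta/6,\tag{14}$$
where $\operatorname{ent}$ is the binary entropy. This is possible for every $\ell$. In particular one may take
$$\ell=2,\qquad\eta=1/14,\qquad\gamma=0.001,\tag{15}$$
for which $\Lambda>1.03$ and $\operatorname{ent}(\gamma)<0.0115<1/84$.

Throughout, $(1-\gamma)b\le d\le b$, so the degree of the graph is $\Delta=\binom bd\le2^{\operatorname{ent}(\gamma)b}$. The integer $M$ will be large but independent of $b$ and $d$. Constants denoted by $C$ depend only on $k$ and $\ell$. Constants in $O(\cdot)$ may also depend on $M$.

Let $A(u,v)=(1+s(u,v))/2$ be the fraction of positions in which $u$ and $v$ agree. Define
$$y(u,v)=\omega\big(A(u,v)^M-A(u,-v)^M\big),\qquad\omega^{-1}=(d/b)^M-(1-d/b)^M .$$
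Then $y=-1$ on edges, $|y|\le y(u,u)=\omega$, and $1\le\omega\le2(1-\gamma)^{-M}$. The matrix $y$ is positive semidefinite, being a polynomial in $s$ with nonnegative coefficients. Following Charikar [6], we use the nonnegative polynomial
$$\phi(y)=1+\frac{\ell y+y^\ell}{\ell-1},$$
which has a double root at $-1$. For a tuple $u$ of any length put
$$P(u)=\prod_{i<j}\phi(y(u_i,u_j)).$$
This is nonnegative and vanishes unless $u$ is stable. For $u,v\in V^m$ and $w\in V^{k-2m}$ it factors as
$$P(u,v,w)=P(w)\,\Pi_w(u)\,\Pi_w(v)\,R(u,v),\qquad R(u,v)=\prod_{i,j\le m}\phi(y(u_i,v_j)),\tag{16}$$
where $\Pi_w(u)$ collects the pairs inside $u$ and those between $u$ and $w$.

Below, $1\le m\le k/2$ and $q:V^m\to\mathbb R$ is symmetric. Such vectors suffice for testing the slices of a symmetric tensor. Write
$$q[f_1,\dots,f_m]=\sum_{u\in V^m}q(u)\prod_if_i(u_i),\qquad q[f]=q[f,\dots,f].$$
For functions $f,g_1,\dots,g_m$ put $f_I=f+\sum_{i\in I}g_i$. The polarization identity $m!\,q[g_1,\dots,g_m]=\sum_{I\subseteq[m]}(-1)^{m-|I|}q[f_I]$ gives
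$$q[g_1,\dots,g_m]^2\le2\sum_{I\subseteq[m]}q[f_I]^2.\tag{17}$$

A *random function of order $j$* is
$$h(u)=\prod_{l=1}^{jM}\frac{1+\xi_lu_{i_l}}{\sqrt2},$$
with independent uniform positions $i_l\in[b]$ and signs $\xi_l$. It satisfies $0\le h\le2^{jM/2}$ and $\mathbb E_h\,h(u)h(v)=A(u,v)^{jM}$. For $a\in\{0,\dots,m\ell\}^m$ let $\mathbb E_a$ be the expectation over independent $h_1,\dots,h_m$ of orders $a_1,\dots,a_m$. Put $|a|=\sum_ia_i$, $\hat a=\max_ia_i$, and
$$c_a=M^{-1}(4/3)^{M(|a|-\hat a)}\,2^{-\eta M\hat a}.$$

**Lemma 11** *If $M$ is large enough in terms of $k,\ell,\eta,\gamma$, then*
$$q^TRq\ge q[1]^2-\sum_ac_a\,\mathbb E_a\,q[h_1,\dots,h_m]^2 .$$

*Proof* Expand $R$ into the monomials $\prod_{i,j}y(u_i,v_j)^{\nu_{ij}}$, $\nu\in\{0,1,\ell\}^{m\times m}$. The coefficients are nonnegative and at most $C$. The term $\nu=0$ contributes $q[1]^2$. If $\nu$ has one nonzero entry, its contribution is nonnegative, because $q$ is symmetric and entrywise powers of $y$ are positive semidefinite.

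Let $\nu$ have at least two nonzero entries, with total $|\nu|$, row sums $a$ and column sums $a'$. Represent each of its $|\nu|$ factors as
$$y(u_i,v_j)=\omega\,\mathbb E_h\big[h(u_i)h(v_j)-h(u_i)h(-v_j)\big],$$
using independent random functions of order one. Reflection preserves their distribution. So the contribution of the monomial is a sum of $2^{|\nu|}$ terms
$$\pm\,\omega^{|\nu|}\,\mathbb E\big(q[h_1,\dots,h_m]\,q[h'_1,\dots,h'_m]\big),$$
where $(h_i)$ is distributed as under $\mathbb E_a$ and $(h'_j)$ as under $\mathbb E_{a'}$. The absolute value of such a term is at most
$$\frac{\omega^{|\nu|}}{2\sqrt{c_ac_{a'}}}\Big(c_a\,\mathbb E_a\,q[h_1,\dots,h_m]^2+c_{a'}\,\mathbb E_{a'}\,q[h_1,\dots,h_m]^2\Big).$$

A row and a column share one entry, and no entry of $\nu$ exceeds $\frac\ell{\ell+1}|\nu|$. Hence $\hat a+\hat a'\le\frac{2\ell+1}{\ell+1}|\nu|$. Since $|a|=|a'|=|\nu|$, it follows that
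$$\frac{\omega^{|\nu|}}{\sqrt{c_ac_{a'}}}\le2^{|\nu|}M\,\Lambda^{-M|\nu|/(2\ell+2)}.$$
By (14) this tends to $0$ as $M\to\infty$. The number of terms is at most $C$, so the lemma follows. □

For $f>0$ define the *height* and the *potential*
$$\operatorname{ht}(f)=\frac{\max f}{\langle f\rangle},\qquad\Psi(f)=\langle f^2\rangle\langle f\rangle^r\operatorname{ht}(f)^\eta .$$

**Lemma 12** *Let $M$ be as in Lemma 11, and let $b$ be large in terms of $k,\ell,M$. Every $f>0$ with $\operatorname{ht}(f)\le2^{b/6}$ has a finite family of positive functions $f'$, its children, such that*

(a) $q^T(Pf^{\otimes k})_w\,q\ge P(w)\Big(f^w(q\Pi_w)[f]^2-\sum_{f'}f'^w(q\Pi_w)[f']^2\Big)$ *for all $m,w,q$,*

(b) $\operatorname{ht}(f')=O(\operatorname{ht}(f))$ *and* $\sum_{f'}\Psi(f')\le\frac CM\Psi(f)$.

*Proof* By homogeneity assume $\langle f\rangle=1$. Consider any $m$, any $a$, and an outcome $(h_1,\dots,h_m)$ that has probability $\pi>0$ under $\mathbb E_a$. Put
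$$\mu_i=\langle fh_i\rangle+2^{-a_iM/2},\qquad g_i=fh_i/\mu_i .$$
For each $I\subseteq[m]$ we create the child
$$f'=\Big(2\pi c_a\prod_i\mu_i^2\Big)^{1/k}f_I,\qquad f_I=f+\sum_{i\in I}g_i .$$
Since $f_I\ge f$, inequality (17) gives, for every symmetric $\tilde q$,
$$f^w\sum_ac_a\,\mathbb E_a\,\tilde q[fh_1,\dots,fh_m]^2\le\sum_{f'}f'^w\,\tilde q[f']^2 .$$
Take $\tilde q=q\Pi_w$. Then (a) follows from (16) and Lemma 11 applied to $\tilde qf^{\otimes m}$.

For (b), note that $\langle g_i\rangle\le1$ and $g_i\le2^{a_iM}f$. Hence
$$1\le\langle f_I\rangle\le k,\qquad\operatorname{ht}(f_I)\le k\,2^{M\hat a}\operatorname{ht}(f),\qquad\langle f_I^2\rangle\le k\Big(\langle f^2\rangle+\sum_i\langle g_i^2\rangle\Big).$$
For fixed $u$, Hoeffding's inequality shows that $A(u,v)>3/4$ has probability at most $e^{-b/8}$. So
$$\mathbb E_a\langle fh_i\rangle^2=\mathbb E\,f(u)f(v)A(u,v)^{a_iM}\le(3/4)^{a_iM}+2^{b/6}e^{-b/8}.$$
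The last term tends to $0$. Thus $\mathbb E_a\,\mu_i^2\le5(3/4)^{a_iM}$ for large $b$. Moreover $\mathbb E_a\,\mu_i^2\langle g_i^2\rangle=\langle f^2\rangle$, because $A(u,u)=1$. By independence of the $h_i$,
$$\mathbb E_a\Big[\langle f_I^2\rangle\prod_i\mu_i^2\Big]\le C\,(3/4)^{M(|a|-\hat a)}\langle f^2\rangle .$$
The potential is homogeneous of degree $k$. Therefore the children with given $m,a,I$ have total potential at most
$$C\,c_a\,(3/4)^{M(|a|-\hat a)}\,2^{\eta M\hat a}\,\Psi(f)=\frac CM\Psi(f).$$
The number of triples $(m,a,I)$ depends only on $k$ and $\ell$. □

To close the branches we use Shearer's random stable set [22]; see also [21]. The proof recalls its construction.

**Lemma 13** *There is an admissible tensor $S$ of order $k$ such that $S_w\succeq P(w)\,\Pi_w\Pi_w^T$ for all $m\ge1$ and $w\in V^{k-2m}$, and*
$$S(u)\le b^{O(1)}\Delta^{k-|\{u\}|}\qquad(u\in V^k).$$

*Proof* Let $0<p\le1/(4\Delta)$. For $U\subseteq V$ let $Z(U)=\sum(-p)^{|F|}$, summed over the stable sets $F\subseteq U$. Write $N[\cdot]$ for closed neighborhoods. We claim that $Z(U)\ge(1-2p)Z(U-v)>0$ for $v\in U$. By induction,
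$$Z(U-v)\ge(1-2p)^\Delta Z(U\setminus N[v])\ge\tfrac12Z(U\setminus N[v]),$$
and the claim follows from $Z(U)=Z(U-v)-pZ(U\setminus N[v])$. By Möbius inversion, the positive numbers $p^{|F|}Z(V\setminus N[F])$ are the distribution of a random stable set that contains each given stable set $F$ with probability $p^{|F|}$.

Let $z=1/p$, and let $x$ be $z$ times the indicator of this random set. The tensor $S^z=\mathbb E\,x^{\otimes k}$ is admissible and equals $z^{k-|\{u\}|}$ on stable tuples $u$. Let $\iota_w(u)$ be the indicator that $(u,w)$ is stable. If $w$ is stable, then $\mathbb E\,x^w\ge1$, so
$$q^TS^z_wq\ge\big(\mathbb E(q[x]\mid x^w>0)\big)^2=g(z)^2,\qquad g(z):=\sum_uq(u)\,\iota_w(u)\,z^{m-|\{u\}\setminus\{w\}|}.$$
Here $g$ is a polynomial of degree at most $k$, and $g(1)=q^T\iota_w$. Lagrange interpolation at $z_j=4\Delta j$, $j=1,\dots,k+1$, gives $g(1)^2\le C\sum_jg(z_j)^2$. The constant is independent of $\Delta$, as one sees by rescaling the variable by $4\Delta$. Thus $S'=C\sum_jS^{z_j}$ satisfies $S'_w\succeq\iota_w\iota_w^T$. This is trivially true also when $w$ is not stable.

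Next, $P(w)$ and $\Pi_w$ are $O(1)$, and $\Pi_w$ has degree at most $k\ell M$ in each of its $m$ arguments. By Parseval's identity and the Cauchy–Schwarz inequality,
$$P(w)(q^T\Pi_w)^2\le O(1)\sum q[\chi_1,\dots,\chi_m]^2,$$
where the sum runs over the $b^{O(1)}$ tuples of characters of degree at most $k\ell M$. Apply (17) with the constant function $f=k$ and $g_i=\chi_i$, so that $1\le f_I\le2k$. Let $S''$ be a large constant multiple of the sum of all resulting tensors $f_I^{\otimes k}$, over all $m$. Its entries are $b^{O(1)}$, and $S''_w\succeq P(w)\Pi_w\Pi_w^T$.

Finally, $P(w)\Pi_w(u)=0$ whenever $\iota_w(u)=0$. By the Schur product theorem, $S=S'S''$ has the required properties. □

**Theorem 14** *Fix $r\ge0$.*

(a) *There is a constant $C_r$ such that $\Theta^{\mathcal K_r}(H(b,d))\le C_r$ whenever $0.999b\le d\le b$.*

(b) *If $b\to\infty$ and $d/b\to1$, then $\Theta^{\mathcal K_r}(H(b,d))\to2$.*

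*Proof* Take $M$ so large that Lemma 11 holds and $C/M\le1/2$ in Lemma 12(b). Let $b$ be large. Grow a tree from the constant function $1$. A node of height at most $2^{b/6}$ is *inner* and receives the children of Lemma 12. All other nodes are *leaves*, and they have height $O(2^{b/6})$.

The tree may be infinite. However, by Lemma 12(b) the nodes other than the root have total potential at most $2C/M$. Since $\langle f\rangle^k\le\Psi(f)$ and $V$ is finite, all sums below converge absolutely. Define
$$T=P\sum_{f\text{ inner}}f^{\otimes k}+S\sum_{f\text{ leaf}}f^{\otimes k}.$$
This tensor is symmetric, nonnegative, and supported on stable tuples.

Fix $m,w,q$, and put $\mathcal E(f)=P(w)f^w(q\Pi_w)[f]^2\ge0$. By Lemma 12(a), an inner node contributes at least $\mathcal E(f)-\sum_{f'}\mathcal E(f')$ to $q^TT_wq$. By Lemma 13, a leaf contributes at least $\mathcal E(f)$. The sum telescopes to $q^TT_wq\ge\mathcal E(1)\ge0$. So $T$ is admissible.

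It remains to estimate the ratio (5) as $b\to\infty$. For independent vertices $y(u,v)\to0$ in probability, and $0\le P\le\phi(\omega)^{k^2}$. So the root contributes $1+o(1)$ to the denominator and $\phi(\omega)+o(1)$ to the numerator. The other inner nodes contribute at most $\phi(\omega)^{k^2}\cdot2C/M$ to the numerator.

For a leaf, average over $w_1,\dots,w_r$ one at a time. By Lemma 13, each entry that repeats an earlier one costs a factor $\Delta$. Hence
$$\mathbb E\big[S(u,u,w)f(u)^2f^w\big]\le b^{O(1)}\Delta\,\langle f^2\rangle\langle f\rangle^r\Big(1+\frac{k\Delta\operatorname{ht}(f)}{2^b}\Big)^r\le b^{O(1)}\,2^{(\operatorname{ent}(\gamma)-\eta/6)b}\,\Psi(f).$$
In the last step we used $\operatorname{ht}(f)>2^{b/6}$ and $\Delta\operatorname{ht}(f)=O(2^{b/3})$. By (14), the leaves contribute $o(1)$ in total. Lemma 2 now gives
$$\Theta^{\mathcal K_r}(H(b,d))\le\phi(\omega)+\frac{2C}M\,\phi(\omega)^{k^2}+o(1),\tag{18}$$
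uniformly for $(1-\gamma)b\le d\le b$.

With the parameters (15), this proves (a), since only finitely many graphs have small $b$.

If $d/b\to1$, then $\omega\to1$ for every fixed $M$. Letting $M\to\infty$ afterwards in (18) bounds the upper limit by $\phi(1)=2+2/(\ell-1)$, and $\ell$ is arbitrarily large. Conversely, the constraint $X\succeq J$ in (2), restricted to an edge, forces $t\ge2$. This proves (b). □

The Frankl–Rödl theorem, in the form stated in [13, Theorem 1.8], says that $\alpha(H(b,d))\le b\,2^b(1-c\delta^2)^b$ for even $d=(1-\delta)b$ with $\delta\le1/4$, where $c>0$ is absolute. Together with (4), Theorem 14 and $\vartheta^{(r)}\ge\vartheta^{\mathcal K_r}$, it has the following consequences for the de Klerk–Pasechnik bounds.

**Corollary 15** *Fix $r\ge0$, and let $n=2^b\to\infty$.*

(a) *Let $b$ be divisible by $2000$ and $G=H(b,0.999b)$. Then $\alpha(G)\le n^{1-c'}$ for an absolute $c'>0$, whereas $\vartheta^{(r)}(G)\ge n/C_r$.*

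(b) *Let $d$ be even with $b-d\sim b^{2/3}$, and $G=H(b,d)$. Then $\alpha(G)=o(n)$, whereas $\vartheta^{(r)}(G)\ge(\frac12-o(1))n$. So the lower bound $n-\vartheta^{(r)}(G)$ misses the vertex cover number by a factor of at least $2-o(1)$.*

**Remark 16** On the graphs in Corollary 15(a), Boolean sums of squares of degree $1000$ certify $\alpha=o(n)$ [13]. Thus no fixed level of Parrilo's hierarchy reproduces, even up to a constant factor, the bounds on $\alpha$ that these certificates give.

**Remark 17** We have not computed the constant $\varepsilon$ in Theorem 9, and the constant $0.999$ is not optimized. The behavior of $\Theta^{\mathcal K_r}(H(b,d))$ for $r\ge2$ between the two ranges remains open. In particular we do not know whether some fixed cone gives an unbounded value for $d=3b/4$.
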